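# Runaway Weights: A Non-Convergence Theory of Gradient Blocking for Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Caching systems for temporal graph neural networks (T-GNNs) reuse intermediate embeddings and block the gradients that reach them. This rule gives accurate models in practice, and it has been claimed to converge to a local optimum. We show that, in the model for which the claim was made and with ReLU activations, it generically has nothing useful to converge to. For two layers of any width, and almost all labels and aggregation weights, every fixed point ignores the cache on all but $p$ samples, where $p$ is the number of parameters. At any depth, the same holds for every fixed point that is stationary for the loss. The cause is a conservation law that blocking breaks. We then determine what training does instead. Near a regular optimum of any depth, under a small blocking bias $\varepsilon$, the training flow keeps its excess loss at $O(\varepsilon^2)$ while the weights diverge like $\sqrt{\varepsilon t}$. The leading constant is given by a minimum-cost flow, and the true gradient can grow without bound. Finally, we give an $O(p)$-time correction that restores local exponential convergence without differentiating through the cache.

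## 1 INTRODUCTION

An $L$-layer T-GNN that samples $k$ neighbors per node spends $O(k^L)$ time on one embedding [2]. Caerus [1] lowers this to $O(kL)$ by reading neighbor embeddings from a cache. Its backward pass treats those embeddings as constants, a rule called *gradient blocking*. GNNAutoScale [3] makes the same cut on static graphs.

Caerus matches the accuracy of uncached training in experiments. Its explanation [1, Theorem 5] is that the blocked gradient becomes unbiased as the learning rate falls, so that training converges to a local optimum. However, the proof sets the expected norm of the blocked part of the aggregation matrix to zero [1, Eq. 38], which is valid only if nothing is blocked. A small learning rate removes staleness but does not restore the missing derivatives. This leaves three questions.

- **Limits.** One might expect a biased gradient to converge to a slightly displaced optimum. Does such a point exist?
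- **Accuracy.** If it does not, why does the loss stay low, and where do the parameters go?
- **Repair.** Can convergence be recovered without a backward pass through the cache?

Our answers come from a symmetry. Multiplying the incoming weights of a ReLU neuron by $c>0$ and dividing its outgoing weights by $c$ changes no prediction. For the true gradient, this removes one unknown and also makes one stationarity equation redundant. Under blocking, the unknown is still removed, but the equation is no longer redundant. The fixed-point equations are therefore overdetermined.

Our contributions are as follows.

- We prove that gradient blocking generically has no useful fixed point with one cached layer, and no useful stationary fixed point at any depth (Theorem 4). This needs no smallness, width or nondegeneracy assumption on the weights, and it covers ReLU kinks, mini-batches and stale caches. Any other smooth fixed point of a deep network must have a singular blocked Jacobian (Theorem 5).
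- We describe the training flow near a regular optimum for all time and at any depth, when the bias is small (Theorem 7). The loss stays near-optimal while the squared weight norm grows linearly at an explicit rate. Under a sign condition, blocking makes the true gradient explode.
- We introduce *balanced blocking*, which costs $O(p)$ extra operations per step and converges exponentially near the same optima (Theorem 8).

Section 2 defines the model, and Section 3 studies its fixed points. Section 4 studies the dynamics, Section 5 gives the repair, and Section 6 gives examples. Section 7 reviews related work and Section 8 concludes.

## 2 BACKGROUND

Table 1 lists the main notation.

**Table 1: Main notation.**

| Notation | Description |
|---|---|
| $n,\ p,\ q$ | numbers of samples, parameters and hidden neurons |
| $i,j$; $e$; $a$ | indices of samples; parameters; hidden neurons |
| $P^l=Q^l+S^l$ | aggregation matrix, split into fresh and cached parts |
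| $u,\ f,\ r$ | top-layer messages, predictions, residuals |
| $g$ | blocked gradient |
| $M,\ I$ | incidence matrix and imbalance of the hidden neurons |
| $\circ$ | entrywise product |

### 2.1 T-GNNs with Cached Embeddings

We use the generic architecture of [1, Appendix A], with a linear scalar output and squared loss. A sample is a target node at a timestamp. Row $j$ of $H^l$ is the embedding that sample $j$ computes and pushes to the cache. For $L\ge2$ and $H^0=X$, let

$$Z^l=P^lH^{l-1}W^l+E^lV^l,\qquad H^l=\sigma(Z^l)\qquad(1\le l<L),$$

$$u=H^{L-1}w,\qquad f=P^Lu,\qquad r=f-y,\qquad \mathcal L=\tfrac12\|r\|^2. \tag{1}$$

Here $\sigma(z)=\max(z,\nu z)$ with $\nu\in[0,1]$. The optional fixed matrices $E^l$ hold edge features, time encodings or a constant column. The vector $\theta\in\mathbb R^p$ collects all $W^l$, $V^l$ and $W^L:=w$.

Each $n\times n$ matrix $P^l$ splits as $Q^l+S^l$, where $Q^l$ reads fresh rows and $S^l$ reads cached rows. The push-and-pull scheme of [1] blocks every neighbor, so its $Q^l$ is diagonal. The loss $\mathcal L$ evaluates all rows at the current parameters.

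### 2.2 Gradient Blocking

The blocked gradient $g$ is given by [1, Eq. 28]:

$$\Delta^L=r,\qquad \Delta^l=\sigma'(Z^l)\circ\big((Q^{l+1})^\top\Delta^{l+1}(W^{l+1})^\top\big),$$

$$g_{W^l}=(P^lH^{l-1})^\top\Delta^l,\qquad g_{V^l}=(E^l)^\top\Delta^l. \tag{2}$$

Replacing each $Q^l$ by $P^l$ gives ordinary back-propagation. We call $\theta$ *smooth* if no entry of any $Z^l$ is zero. Then $g=\tilde J(\theta)^\top r$ for an $n\times p$ matrix $\tilde J$, the *blocked Jacobian*.

In general, $g$ is a sum of one term per entry of $r$. We let each term use any slope in $[\nu,1]$ at each zero pre-activation. Let $\mathcal G(\theta)$ be the convex hull of the resulting sums.

**Definition 1 (Fixed Point).** *A parameter $\theta$ is a fixed point if $0\in\mathcal G(\theta)$. It is stationary if the same holds for ordinary back-propagation.*

Actual training cycles through a fixed partition of the samples into batches, with step size $\eta_k$ in epoch $k$. It reads cached rows written during the current or the previous epoch.

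**Lemma 1.** *If $\sum_k\eta_k=\infty$ and the iterates converge, then their limit is a fixed point.*

*Proof.* Let $\theta^\infty$ be the limit. By induction on the layer, all fresh and cached activations converge to their values at $\theta^\infty$. The slopes used are therefore eventually admissible at $\theta^\infty$, and the total direction of an epoch approaches the compact convex set $\mathcal G(\theta^\infty)$. If this set omits $0$, some vector $v$ has inner product at least $1$ with every late epoch's direction. Then $\langle v,\theta\rangle\to-\infty$, a contradiction. □

### 2.3 Rescaling Symmetry

Regard each parameter as an edge of the *neuron graph*. Its sources are the columns of $X$ and of the $E^l$, its interior vertices are the hidden neurons, and its sink is the output. Define $M\in\mathbb R^{q\times p}$ by $M_{ae}=1$ if $e$ enters $a$, by $M_{ae}=-1$ if $e$ leaves $a$, and by $M_{ae}=0$ otherwise. This matrix has rank $q$.

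For $\pi\in\mathbb R^q$, the *rescaling* $\theta\mapsto\theta\circ\exp(M^\top\pi)$ multiplies the activation column $h_a$ of neuron $a$ by $\exp(\pi_a)$. It divides the matching column of $\Delta^l$ by the same number. Hence $f$, $\theta\circ g$, the signs of all pre-activations, and the product of the weights on any source-to-sink path are invariant.

## 3 THE FIXED POINTS OF GRADIENT BLOCKING

We first identify the extra equations that blocking imposes. We then count dimensions to show that they cannot be met.

### 3.1 A Broken Conservation Law

**Definition 2 (Imbalance).** *The imbalance is $I=M(\theta\circ\theta)$. Thus $I_a$ is the squared incoming norm of neuron $a$ minus its squared outgoing norm.*

Gradient flow conserves $I$ [13]. Blocking does not.

**Lemma 2.** *Let $a$ be a neuron of layer $l$, and let $W_a$ be its row of $W^{l+1}$. Every $g\in\mathcal G(\theta)$ satisfies*

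$$\sum_{e\text{ enters }a}\theta_eg_e=\langle\Delta^{l+1},Q^{l+1}h_aW_a\rangle,\qquad \sum_{e\text{ leaves }a}\theta_eg_e=\langle\Delta^{l+1},P^{l+1}h_aW_a\rangle, \tag{3}$$

*where $\Delta^{l+1}$ is the corresponding combination of backward signals. In particular, along $\dot\theta=-g$,*

$$\dot I_a=2\langle\Delta^{l+1},S^{l+1}h_aW_a\rangle. \tag{4}$$

*Proof.* By Eq. 2, the first sum is the inner product of the $a$-th columns of $Z^l$ and $\Delta^l$. Now use $z\sigma'(z)=\sigma(z)$, which holds for every admissible slope. The second identity is immediate from Eq. 2. Finally, $\dot I=-2M(\theta\circ g)$. □

Summing Eq. 3 over the last hidden layer shows that every fixed point, at any depth, satisfies

$$\langle r,Q^Lu\rangle=0\qquad\text{and}\qquad\langle r,S^Lu\rangle=0. \tag{5}$$

For the true gradient, the same calculation gives only the sum of these two equations.

### 3.2 A Dimension Bound

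We use standard facts about semialgebraic sets [21]. They are closed under projection, their dimension obeys the fiber formula, and those of less than full dimension have measure zero. Existential witnesses can be chosen semialgebraically. A semialgebraic map is $C^2$ on each piece of some finite partition into manifolds.

Call all parameters other than $w$ the *lower* parameters. Let $T(\theta)$ be the space of lower directions along which the chain rule, without blocking, gives derivative zero to every zero pre-activation. By induction on the layer, neither $T(\theta)$ nor the chain-rule derivative $Du$ on it depends on the chosen slopes. If a $C^1$ curve of lower parameters preserves the sign in $\{-,0,+\}$ of every pre-activation, then its tangent lies in $T(\theta)$ and $Du$ gives the true derivative of $u$. Define the semialgebraic set

$$\Lambda=\{(u(\theta),\mu):\ \theta\in\mathbb R^p,\ \mu\in\mathbb R^n,\ \mu\perp Du\,T(\theta)\}.$$

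It does not depend on $y$, $Q^L$ or $S^L$.

**Lemma 3.** $\dim\Lambda\le n$.

*Proof.* Choose a manifold $\Lambda'\subseteq\Lambda$ of the same dimension on which a witness $\theta$ is a $C^2$ function, and on which the signs of all pre-activations and all $w_a$ are constant.

Scaling the incoming weights of a last-hidden-layer neuron $a$ is a direction in $T(\theta)$, with derivative $w_ah_a$. Hence $w_a\langle\mu,h_a\rangle=0$. Along any curve in $\Lambda'$, the lower parameters contribute nothing to $\langle\mu,du\rangle$, so

$$\langle\mu,du\rangle=\sum_a\langle\mu,h_a\rangle\,dw_a.$$

In each term, either $w_a\ne0$ and the inner product vanishes, or $w_a$ is identically zero. Thus the form $\sum_i\mu_i\,du_i$ vanishes on $\Lambda'$, and so does its exterior derivative $\sum_id\mu_i\wedge du_i$. The latter is nondegenerate on $\mathbb R^{2n}$, so a subspace on which it vanishes has dimension at most $n$. □

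### 3.3 Non-Convergence

Let $\mathcal E$ be the set of pairs $(i,j)$ such that sample $i$ reads the cached row $j$ at the top layer. We say that sample $i$ *uses the cache* at $\theta$ if $u_j\ne0$ for some $(i,j)\in\mathcal E$.

**Theorem 4.** *Fix the depth, the widths, the features, all $P^l$ and $Q^l$ with $l<L$, the set $\mathcal E$, and an invertible $Q^L$. For almost every $(y,S^L)$ with $S^L$ supported on $\mathcal E$, the following holds. Let $\theta$ be a fixed point, and suppose that either*

*(a) $S^l=0$ for $1<l<L$, which is automatic when $L=2$; or*

*(b) $\theta$ is stationary.*

*Then at most $p$ of the $n$ samples use the cache at $\theta$.*

*Proof.* Drop the superscript $L$. Call $\theta$ *bad* if $r_iu_j\ne0$ for some $(i,j)\in\mathcal E$. We first show that bad fixed points satisfying (a) or (b) occur only for a null set of $(y,S)$.

In case (a), every $g\in\mathcal G(\theta)$ satisfies $\langle g,v\rangle=\langle Q^\top r,Du\,v\rangle$ for $v\in T(\theta)$. So $(u,\mu)\in\Lambda$ for $\mu=Q^\top r$. The pair $(u,\mu)$ determines $r$. By Eq. 5, $S$ solves the linear equation $\langle r,Su\rangle=0$, which is nontrivial because $\theta$ is bad.

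In case (b), stationarity gives $(u,\mu)\in\Lambda$ for $\mu=(Q+S)^\top r$. Discard the null set on which $Q+S$ is singular. For fixed $(u,\mu)$, define the rational functions

$$r(S)=(Q+S)^{-\top}\mu,\qquad v(S)=(Q+S)^{-1}Qu,\qquad F(S)=\langle r(S),Qu\rangle.$$

By Eq. 5, $S$ solves $F(S)=0$. Suppose that $F$ vanished identically. Then so would $\partial F/\partial S_{ij}=-r_i(S)v_j(S)$ for every $(i,j)\in\mathcal E$, and hence one of its two factors. Since $v(0)=u$, this would give $r_i(S)u_j=0$ for all $S$, contrary to badness. So this equation is also nontrivial.

In both cases, Lemma 3 places the triples $(u,\mu,S)$ in a semialgebraic set of dimension at most $n+|\mathcal E|-1$. Each triple determines $y=(Q+S)u-r$. The resulting pairs $(y,S)$ form a null subset of $\mathbb R^{n+|\mathcal E|}$.

Outside this set, every sample that uses the cache has $r_i=0$. For fixed $S$, the predictions on any $p+1$ samples range over a set of dimension at most $p$. So for almost every $y$, no parameter fits more than $p$ samples exactly. □

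When several layers are cached, Theorem 4 leaves open the fixed points that are not stationary. The next theorem restricts them.

**Theorem 5.** *Fix any network of the form in Eq. 1 and any splits $P^l=Q^l+S^l$. For almost every $y$, every smooth fixed point has $\dim\ker\tilde J(\theta)\ge q$.*

*Proof.* Consider the pairs $(\theta,r)$ with $\theta$ smooth, $\operatorname{rank}\tilde J(\theta)\ge p-q+1$ and $\tilde J(\theta)^\top r=0$. They form a semialgebraic set of dimension at most $p+n-(p-q+1)=n+q-1$. Map each pair to $y=f(\theta)-r$.

Rescaling preserves $f$ and multiplies $\tilde J$ on the right by an invertible diagonal matrix. Every nonempty fiber therefore contains a rescaling orbit. At a smooth point, every hidden neuron has a nonzero incoming weight, so induction on the layer shows that the orbit has dimension $q$. The image thus has dimension at most $n-1$. □

**Implication.** By Lemma 1, a two-layer network of any width generically cannot converge unless it discards its cached messages on all but $p$ samples. A deeper network cannot converge to a stationary point without doing the same at its top layer. On a long stream, $n\gg p$, and such a limit makes almost no use of those messages. Smaller steps and fresher caches do not help.

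## 4 GRADIENT BLOCKING NEAR A LOCAL OPTIMUM

We now show how accuracy and non-convergence coexist. We study the flow $\dot\theta=-g(\theta)$, the small-step limit in which staleness and batch effects disappear.

### 4.1 Problem Setup

Let $P^l$ and $Q^l$ depend smoothly on $\varepsilon\ge0$ and coincide at $\varepsilon=0$. Write $\mathcal L_\varepsilon$ and $g_\varepsilon$ for the loss and the blocked gradient. Two cases are of particular interest.

- **Total blocking of light neighbors.** Here $Q^l$ is the identity and $S^l=\varepsilon N^l$ for a neighbor matrix $N^l$.
- **Nearly uniform blocking at any reuse rate.** If cache hits are random and independent across layers, the mean of $g$ is given by Eq. 2 with the mean $Q^l$. Suppose this is $\gamma_l(P^l-\varepsilon N^l)$ with $\gamma_l>0$. The factors $\gamma_l$ only multiply the learning rate of layer $l$ by $\prod_{m>l}\gamma_m$. Dividing that layer's coordinates by the square root of this product reduces to our setting.

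**Definition 3 (Regular Minimum).** *A smooth $\theta^*$ with no zero coordinate is a regular minimum if $\nabla\mathcal L_0(\theta^*)=0$ and $\nabla^2\mathcal L_0(\theta^*)$ is positive semidefinite with a kernel of dimension exactly $q$.*

In other words, rescalings are the only flat directions. Such minima exist at every depth and width (Section 6). Near $\theta^*$ we can write

$$\theta\circ(g_\varepsilon-\nabla\mathcal L_\varepsilon)=\varepsilon B(\theta,\varepsilon) \tag{6}$$

with $B$ smooth and invariant under rescaling. Put $B^*=B(\theta^*,0)$.

**Definition 4 (Drift and Flow Cost).** *The drift is $A=-2MB^*\in\mathbb R^q$. For any $b\in\mathbb R^q$, let*

$$\operatorname{cost}(b)=\min\Big\{\sum_ez_e:\ z\ge0,\ Mz=b\Big\}.$$

This is a minimum-cost flow on the neuron graph, with unit costs and demands $b$. Each neuron is joined to a source and to the sink by paths of length at most $L$. Hence the cost is sublinear and $\|b\|_\infty\le\operatorname{cost}(b)\le L\|b\|_1$.

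The drift $A_a$ is the $\varepsilon$-derivative of the right side of Eq. 4 at $(\theta^*,0)$. It is nonzero for almost all first-order weights on $\mathcal E$ as soon as one imperfectly fitted sample reads a nonzero activation of a last-hidden-layer neuron $a$.

### 4.2 Stability under Arbitrary Learning Rates

As the imbalance grows, the effective learning rates of different weights separate without bound. Estimates that assume a bounded condition number then fail. The following lemma has no such assumption. It is a continuous-time relative of the boundedness theorems of [17, 18].

**Lemma 6.** *Let $v_1,\dots,v_p$ span a Euclidean space. There are $C_0,\lambda>0$, depending only on these vectors, such that every solution of*

$$\dot x=-\sum_eD_e(t)\big(\langle v_e,x\rangle+\zeta_e(t)\big)v_e,$$

*with continuous $D_e\ge0$ and $|\zeta_e|\le\delta$, satisfies*

$$\|x(t)\|\le\exp\Big(-\frac\lambda2\int_0^t\min_eD_e\Big)\|x(0)\|+C_0\delta. \tag{7}$$

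*Proof.* Let $d$ be the dimension, $\alpha=\max_e\|v_e\|$, and $\lambda$ the least eigenvalue of $\sum_ev_ev_e^\top$. Let $F$ range over the spans of subsets of the $v_e$, including $\{0\}$. Let $\kappa>0$ be the least distance from any $v_e$ to any $F$ not containing it. Write $x=x_F+x_F^\perp$ for the orthogonal decomposition, and define

$$c_0=0,\qquad c_{m+1}=c_m+\frac{4(\alpha\sqrt{c_m}+1)^2}{\kappa^2},\qquad \Phi(x)=\max_F\big(\|x_F^\perp\|^2+c_{\dim F}\,\delta^2\big).$$

Then $\|x\|^2\le\Phi(x)\le\|x\|^2+c_d\delta^2$.

Let $F$ attain the maximum, with $\dim F=m$. Comparing with $\{0\}$ gives $\|x_F\|\le\sqrt{c_m}\,\delta$. For $v_e\notin F$, comparing with $F+\mathbb Rv_e$ gives

$$\frac{\langle v_e,x_F^\perp\rangle^2}{\operatorname{dist}(v_e,F)^2}\ge(c_{m+1}-c_m)\delta^2.$$

Therefore

$$|\langle v_e,x_F^\perp\rangle|\ge2(\alpha\sqrt{c_m}+1)\delta\ge2\,|\langle v_e,x_F\rangle+\zeta_e|.$$

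For $v_e\in F$ we have $\langle v_e,x_F^\perp\rangle=0$. Combining the two cases,

$$\frac d{dt}\|x_F^\perp\|^2\le-\sum_eD_e\langle v_e,x_F^\perp\rangle^2\le-\lambda\big(\min_eD_e\big)\big(\Phi-c_d\delta^2\big).$$

The function $\Phi(x(t))$ is locally Lipschitz, and at almost every time its derivative equals that of a maximizing term. Grönwall's inequality for $\Phi-c_d\delta^2$ gives Eq. 7 with $C_0=\sqrt{c_d}$. □

### 4.3 The Runaway Theorem

**Theorem 7.** *Let $\theta^*$ be a regular minimum with $A\ne0$, in a network of any depth. There are rescaling-invariant neighborhoods $U'\subset U$ of $\theta^*$ and constants $C,c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, every solution of $\dot\theta=-g_\varepsilon(\theta)$ that starts in $U'$ stays in $U$ for all time, and:*

*(a) The loss stays near-optimal:*

$$\limsup_{t\to\infty}\mathcal L_\varepsilon(\theta(t))\le\inf_U\mathcal L_\varepsilon+C\varepsilon^2.$$

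*(b) The weights diverge, with*

$$\limsup_{t\to\infty}\Big|\frac{\|\theta(t)\|^2}{t}-\varepsilon\operatorname{cost}(A)\Big|\le C\varepsilon^2.$$

*(c) Suppose that $A_a<0$ for a last-hidden-layer neuron $a$, and that $B^*_e\ne0$ on all $s$ edges of some path from a source to $a$. Then, for all large $T$,*

$$\frac1T\int_0^T\|\nabla\mathcal L_\varepsilon(\theta(t))\|^2\,dt\ge c\,\varepsilon^2(\varepsilon T)^{1/s}.$$

*When $L=2$, the condition $A_a<0$ alone suffices, with $s=1$.*

The proof is in Appendix A.

**Implication.** Part (a) is an accuracy guarantee that holds for all time and assumes no bound on the weights. Part (b) shows that no such bound exists, although the loss curve gives no sign of this. In part (c), the mean squared gradient, which [1, Theorem 5] claims tends to zero, tends to infinity.

**Finite Step Sizes.** A full-batch step of size $\eta$ changes $I$ by $-2\eta\varepsilon MB+\eta^2M(g\circ g)$. Shrink $U$ and $\varepsilon_0$ so that $\|2MB+A\|_\infty\le\|A\|_\infty/2$. Summing over $T$ steps that remain in $U$ gives

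$$\|\theta_T\|^2+\|\theta_0\|^2+\eta^2\sum_{t<T}\|g_t\|^2\ge\tfrac12\,\eta T\varepsilon\|A\|_\infty.$$

With $\eta=1/\sqrt T$ as in [1], the weights and the blocked gradients therefore cannot both be bounded independently of $T$.

## 5 BALANCED BLOCKING

The true gradient satisfies $M(\theta\circ\nabla\mathcal L)=0$. The violation of this identity can be read off from $\theta$ and $g$ alone, and Algorithm 1 removes it.

**Algorithm 1:** Balanced blocking

```
input : parameters θ, blocked gradient g
output: balanced direction ĝ
1  ĝ ← g
2  for l = L−1, ..., 1 do
3      for each neuron a of layer l do
4          b ← <θ_in(a), ĝ_in(a)> − <θ_out(a), ĝ_out(a)>
5          ĝ_in(a) ← ĝ_in(a) − b · θ_in(a) / ||θ_in(a)||²
6  return ĝ
```

Line 5 makes $(M(\theta\circ\hat g))_a$ zero. Besides $a$, it affects only neurons of lower layers, which are processed later. So the output satisfies $M(\theta\circ\hat g)=0$, and a true gradient passes through unchanged.

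**Time Complexity.** Each parameter is touched a constant number of times, so the cost is $O(p)$. The algorithm reads neither the graph nor the cache.

**Theorem 8.** *Let $\theta^*$ be a regular minimum. For all sufficiently small $\varepsilon$ and all starting points in a fixed neighborhood of $\theta^*$, the flow $\dot\theta=-\hat g_\varepsilon(\theta)$ converges exponentially. The loss at its limit is within $O(\varepsilon^2)$ of the local minimum of $\mathcal L_\varepsilon$.*

*Proof.* Write $\theta=\theta^*\circ\exp(\varphi)$. Let $\mathcal H$ be the Hessian of $\mathcal L_0$ in $\varphi$ at $0$. By regularity it is positive semidefinite with kernel $K=\operatorname{im}M^\top$. Put $x=\mathcal H^{1/2}\varphi\in K^\perp$.

The pair $(x,I)$ is a local coordinate system. Indeed, a direction $d\varphi$ with $dx=0$ has the form $M^\top\pi$. Then $dI=2M\operatorname{diag}(\theta^*)^2M^\top\pi$, which vanishes only for $\pi=0$.

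In these coordinates the flow reads $\dot I=0$ and $\dot x=\Psi(x,I,\varepsilon)$, with $\Psi$ smooth. At $\varepsilon=0$ it is the true gradient flow. Hence $\Psi(0,I,0)=0$, and at $\theta^*$,

$$\partial_x\Psi=-\mathcal H^{1/2}\operatorname{diag}(\theta^*)^{-2}\mathcal H^{1/2},$$

which is negative definite on $K^\perp$. On a small product neighborhood, the symmetric part of $\partial_x\Psi$ is therefore uniformly negative definite, and $\|\Psi(0,I,\varepsilon)\|=O(\varepsilon)$.

For small $\varepsilon$, a fixed ball around $x=0$ is thus forward invariant, and the flow contracts it exponentially to a point with $\|x\|=O(\varepsilon)$. The loss bound follows from the expansion in Eq. 9 of Appendix A. □

## 6 EXAMPLES

All three examples use ReLU activations.

**An Exceptional Fixed Point.** Take $L=2$, one hidden neuron, and identity matrices $P^1$ and $Q^2$. Let $X$ have rows $(1,1),(1,2),(1,3)$. Let each sample read its predecessor with weight $1$, and let $y=(0,5,4)$. At $W^1=(0,1)^\top$ and $w=1$, we get $f=(1,3,5)$ and $r=(1,-2,1)$. Then $g=0$, but $\nabla_{W^1}\mathcal L=(-1,0)^\top$. Full-batch training never leaves this point, around which the loss is smooth. So the conclusion of [1, Theorem 5] fails even on a bounded trajectory. By Theorem 4, almost every perturbation of the labels and cached weights makes a fixed point with $r_iu_j\neq0$ on $\mathcal E$ impossible.

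**A Two-Parameter Runaway.** Keep one neuron and identity matrices $P^1,Q^2$. Take $X=(1,1)^\top$ and $y=(0,2)$, and let the second sample read the first with weight $\varepsilon$. The point $W^1=w=1$ is a regular minimum of $\mathcal L_0$, with $r=(1,-1)$ and $A=-2$. Theorem 7 gives $\|\theta(t)\|^2=(2\varepsilon+O(\varepsilon^2))t$ for large $t$, and a mean squared gradient of at least $c\,\varepsilon^3T$.

**Any Depth and Width.** Let every $P^l$ be the identity at $\varepsilon=0$. Choose $\theta^*$ with no zero coordinate and with every $V^l$ square and invertible. Every activation pattern then occurs on an open set of sample features.

For each source-to-sink path, include a spanning set of samples that activate exactly its hidden neurons. On these samples, the path product is a coefficient of the linear prediction. A direction $d\varphi$ that fixes all predictions to first order therefore sums to zero along every such path. Its sum from a source to $a$ is then a well-defined number $\pi_a$, and $d\varphi=M^\top\pi$.

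Label all these samples by their predictions. Append two copies of one sample, with residuals $+1$ and $-1$. Their contributions to the gradient and to the residual term of the Hessian cancel, so $\theta^*$ is a regular minimum. Finally, let one copy read, with top-layer weight $\varepsilon$, a sample that activates a last-hidden-layer neuron $a$ and has a nonzero row of $E^{L-1}$. One of the two choices of copy gives $A_a<0$. All parts of Theorem 7 then apply, with $s=1$.

## 7 RELATED WORK

**Training with Historical Embeddings.** VR-GCN [4] and LMC [5] obtain convergence by sampling or compensating the backward messages that blocking discards. GNNAutoScale [3] and FreshGNN [6] control the forward error caused by staleness, and PRES [7] studies temporal batch size. Our results concern the blocking rule itself, and they persist at zero staleness.

**Biased Gradients.** General analyses of biased SGD give convergence to a neighborhood under global smoothness and bias bounds [8]. Global smoothness fails along a rescaling orbit, and Lemma 6 takes its place here. Particular divergent examples are known for truncated back-propagation [9] and temporal-difference learning [11]. Approximate value iteration can lack fixed points [12], and truncation hurts accuracy on dynamic graphs [10]. We know of no earlier proof that blocking removes the useful fixed points for almost all data, nor of a divergence law like Theorem 7.

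**Symmetry in Learning Dynamics.** Conservation of imbalance under gradient flow is due to Du, Hu and Lee [13]. Kunin et al. [14] study how weight decay, momentum and finite steps break such laws. Invariant path products appear in [15]. Drift along group orbits is classical in equivariant dynamics [16], and noise-driven drift along manifolds of minima is analyzed in [22].

**Proof Techniques.** Lemma 3 adapts the standard dimension bound for conormal sets; see [19] for its form for subdifferentials. Lemma 6 is inspired by the perceptron cycling theorem [17] and by Meshulam's theorem on products of projections [18]. The duality step in Appendix A.3 resembles the analysis of exponential penalties in linear programming [20].

## 8 CONCLUSION

Gradient blocking keeps the rescaling symmetry of a ReLU network but breaks its conservation law. This generically removes the useful limits of training. Near a regular optimum and under small bias, the loss remains near-optimal while the weights diverge at a rate set by a minimum-cost flow. Restoring the conservation law restores local convergence.

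The results have limits. They concern real-valued labels and the architecture of [1, Appendix A], in which the same weights read fresh and cached embeddings. They do not cover the attention model used in the experiments of [1], or models that read the two through separate weights. Theorems 7 and 8 are local, continuous-time statements for small $\varepsilon$. The long-run behavior under large bias remains open.

## A PROOF OF THEOREM 7

The proof has four steps. We factor out the symmetry, confine the remaining motion, compute the growth of the weights, and bound the gradient from below. Constants may depend on the network, the data and $\theta^*$, but not on $\varepsilon$, on $t$ or on the starting point.

### A.1 Factoring Out the Symmetry

Use $\varphi$, $\mathcal H$, $K$ and $x=\mathcal H^{1/2}\varphi$ as defined in the proof of Theorem 8. Rescalings are exactly the translations of $\varphi$ by $K$, so every invariant quantity is a function of $(x,\varepsilon)$.

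Let $U=\{\|x\|<R\}$ and $U'=\{\|x\|<R/4\}$. For small $R$ and $\varepsilon_0$, no pre-activation vanishes when $\|x\|\le R$ and $\varepsilon\le\varepsilon_0$. Then $\mathcal L_\varepsilon$, $B$ and $G:=\theta\circ g_\varepsilon$ are smooth functions on this compact set of $(x,\varepsilon)$.

Let $v_e$ be the $e$-th column of $\mathcal H^{1/2}$. These vectors span $K^\perp$. By Eq. 6, $G=\nabla_\varphi\mathcal L_\varepsilon+\varepsilon B$, so Taylor's theorem gives

$$G_e=\langle v_e,x\rangle+\zeta_e,\qquad|\zeta_e|\le C_1(\|x\|^2+\varepsilon).$$

Since $\dot\varphi_e=-G_e/\theta_e^2$,

$$\dot x=-\sum_e\theta_e^{-2}\big(\langle v_e,x\rangle+\zeta_e\big)v_e,\qquad\frac d{dt}\theta_e^2=-2G_e. \tag{8}$$

Taylor's theorem also gives

$$\mathcal L_\varepsilon(x)-\mathcal L_\varepsilon(0)=\tfrac12\|x\|^2+O(\|x\|^3+\varepsilon\|x\|). \tag{9}$$

For small $R$, this is at least $-O(\varepsilon^2)$ throughout $U$. It is $O(\varepsilon^2)$ when $\|x\|=O(\varepsilon)$. Hence every point with $\|x\|=O(\varepsilon)$ has loss within $O(\varepsilon^2)$ of $\inf_U\mathcal L_\varepsilon$.

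### A.2 Bounding the Loss

Choose $R$ with $C_0C_1R\le1/4$, and then $\varepsilon_0$ with $C_0C_1\varepsilon_0\le R/4$. While the solution is in $U$, Lemma 6 applied to Eq. 8 gives

$$\|x(t)\|\le R/4+C_0C_1(R^2+\varepsilon)\le3R/4.$$

Since $G$ is bounded, Eq. 8 also gives $\|\theta(t)\|^2\le\|\theta(0)\|^2+O(t)$. Every edge lies on a source-to-sink path, whose product is invariant and hence bounded away from zero on $U$. So no weight reaches zero or infinity in finite time, and the solution stays in $U$ forever.

The same bound on $\|\theta(t)\|^2$ shows that $\int^\infty\min_e\theta_e^{-2}\,dt=\infty$. Let $\ell=\limsup_t\|x(t)\|\le R$. Applying Lemma 6 from arbitrarily late starting times yields

$$\ell\le C_0C_1(\ell^2+\varepsilon)\le\ell/4+C_0C_1\varepsilon.$$

Thus $\ell=O(\varepsilon)$, and Eq. 9 proves part (a).

### A.3 The Growth of the Weights

Invariance of the loss gives $M\nabla_\varphi\mathcal L_\varepsilon=0$. Therefore

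$$\dot I=-2MG=-2\varepsilon MB=\varepsilon A+O\big(\varepsilon(\|x\|+\varepsilon)\big),$$

and so

$$\limsup_{t\to\infty}\|I(t)/t-\varepsilon A\|=O(\varepsilon^2). \tag{10}$$

The vector $\theta\circ\theta$ is a feasible flow for the demands $I$, so $\operatorname{cost}(I)\le\|\theta\|^2$. Since $A\ne0$, Eq. 10 shows that $\|\theta(t)\|\to\infty$ for small $\varepsilon$.

We next show that this flow is asymptotically optimal. On $U$ we can write $\varphi=\psi+O(1)$ with $\psi=M^\top\pi$. Thus $\theta_e^2$ is within a constant factor of $\exp(2\psi_e)$. Let $m=\max_e\psi_e$. Then $\|\theta\|^2$ is within a constant factor of $\exp(2m)$, and $m\to\infty$.

Once $m>0$, every $z\ge0$ with $Mz=I$ satisfies

$$\sum_ez_e\ge\frac{\langle z,\psi\rangle}m=\frac{\langle I,\pi\rangle}m=\frac1m\sum_e\theta_e^2\psi_e=\|\theta\|^2-\frac1m\sum_e\theta_e^2(m-\psi_e).$$

The function $\xi\exp(-2\xi)$ is bounded for $\xi\ge0$, so each term $\theta_e^2(m-\psi_e)$ is $O(\|\theta\|^2)$. Hence

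$$(1-O(1/m))\,\|\theta\|^2\le\operatorname{cost}(I)\le\|\theta\|^2.$$

The cost is positively homogeneous and Lipschitz, so Eq. 10 proves part (b).

### A.4 The Growth of the Gradient

Suppose that $A_a<0$. The only edge leaving $a$ carries $w_a$. By Eq. 10, for small $\varepsilon$ and large $t$,

$$w_a^2\ge-I_a\ge\varepsilon|A_a|t/2.$$

The product of $w_a$ with the $s$ weights on the given path is bounded on $U$. So for large $T$, at every time in $[T/2,T]$, some edge of the path satisfies

$$\theta_e^2<\beta:=C_2(\varepsilon T)^{-1/s}.$$

For one fixed edge $e$, the set $\Omega\subseteq[T/2,T]$ of all times with $\theta_e^2<\beta$ has measure at least $T/(2s)$.

By Eq. 8, the derivative of $\min(\theta_e^2,\beta)$ equals $-2G_e$ on $\Omega$, and it is zero almost everywhere else in $[T/2,T]$. Hence $\big|\int_\Omega G_e\,dt\big|\le\beta/2$.

At late times $\|x\|=O(\varepsilon)$, so $B_e$ has the sign of $B_e^*$ and at least half its magnitude. By Eq. 6, $\theta_e\,\partial_e\mathcal L_\varepsilon=G_e-\varepsilon B_e$. Therefore

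$$\sqrt\beta\int_\Omega|\partial_e\mathcal L_\varepsilon|\,dt\ \ge\ \Big|\int_\Omega(G_e-\varepsilon B_e)\,dt\Big|\ \ge\ \frac{\varepsilon|B_e^*|T}{4s}-\frac\beta2.$$

For large $T$, the mean of $\|\nabla\mathcal L_\varepsilon\|$ over $[0,T]$ is thus at least a constant times $\varepsilon/\sqrt\beta$. The Cauchy–Schwarz inequality gives the bound in part (c).

Finally, let $L=2$. The blocked gradient of $w_a$ is exact, so $B^*$ vanishes on the edge leaving $a$. Since $A_a\ne0$, it is nonzero on some edge entering $a$. That edge starts at a source, so we may take $s=1$. □
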